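# Necessary and Sufficient Conditions for Sup-Norm Posterior Consistency under General Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which priors give posterior consistency under the sup norm in linear regression, without any sparsity assumption. The number of regressors $p$ may be as large as the sample size $n$ for fixed designs, and as large as $e^{o(n)}$ for random designs. We first obtain a necessary and sufficient condition for priors of arbitrary form. For global-local priors it reduces to one explicit formula involving the tail of the prior and the precision matrix of the covariates. With uncorrelated covariates, ridge priors are consistent exactly when $p=o(n)$, Laplace priors exactly when $p=o(n^2)$, and the horseshoe exactly when $\log p=o(n)$. This answers a question of Sparks, Khare and Ghosh (2015) on the role of Gaussian tails. Finally, for independent bounded covariates, we show that horseshoe and spike-and-slab posteriors attain the minimax sup-norm rate over entire Euclidean balls.

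## 1 Introduction

Many priors for regression learn a common amount of shrinkage from the data. Examples include mixtures of the $g$-prior (Zellner, 1986; Liang et al., 2008), the Bayesian lasso (Park and Casella, 2008) and the horseshoe (Carvalho, Polson and Scott, 2010). Efron and Morris (1972) stressed that shrinkage which helps on average can seriously harm individual coefficients. It is therefore important to know when a posterior is right about every coefficient.

Sparks, Khare and Ghosh (2015) studied this question for $g$-priors when $p/n\to\alpha<1$. They used the sup norm, under which a dense coefficient vector remains estimable after Euclidean consistency has become impossible. They found that the empirical Bayes and hyper-$g$ posteriors are inconsistent at certain bounded coefficient vectors as soon as $\alpha>0$, and they asked whether Gaussian tails are responsible.

We solve the corresponding problem for general priors and in much higher dimension. To describe the most explicit result, let $\beta_k=\tau\zeta_k$, where $\tau$ has a hyperprior and the $\zeta_k$ are independent with density $\pi$. Suppose that $-\log\pi(x)$ grows like
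$$\psi_q(x)=x^q\quad(0<q\le2)\qquad\text{or}\qquad\psi_0(x)=\log(1+x).$$
Let $\Omega$ be the inverse of the covariance matrix of the covariates. Under the regularity conditions stated below, the posterior is consistent at all coefficient vectors of bounded Euclidean norm if and only if
$$\max_{j\le p}\ \sum_{k=1}^p\min\Big\{\Omega_{jk}^2,\ \frac1n\,\psi_q\big(\sqrt p\,|\Omega_{jk}|\big)\Big\}\longrightarrow0.\tag{1}$$

Earlier consistency results for shrinkage priors give sufficient conditions and rely on sparsity (Armagan et al., 2013; Song and Liang, 2023). The closest sup-norm result is Theorem 2 of Castillo, Schmidt-Hieber and van der Vaart (2015), which gives the rate $\sqrt{(\log p)/n}$ for spike-and-slab priors. For designs with independent entries, it allows coefficients of any size, but only $o(\sqrt{n/\log p})$ of them may be nonzero. We bound the Euclidean norm and allow all of them to be nonzero. Chen et al. (2026) study sup-norm recovery of sparse vectors by point estimators, and show that it matters whether the signal may depend on the design.

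Without sparsity, Sáenz and Sur (2026) find the limits of finite-dimensional posterior marginals in generalized linear models. They assume $p\asymp n$, isotropic Gaussian covariates, strongly log-concave product priors, and coefficients of order $n^{-1/2}$ in our scaling. Their conclusion is finer than consistency, but our results need none of these four restrictions.

Both factors in (1) have been observed separately. Light tails are known to slow contraction in quadratic loss (Bhattacharya et al., 2016; Agapiou, Castillo and Egels, 2026). Correlation between covariates is known to transfer shrinkage bias to a coefficient of interest; Hahn et al. (2018) and Linero (2024) calculate this bias for ridge priors. Condition (1) locates the exact boundary at which the two effects destroy consistency.

Section 2 gives the condition for general priors, and Section 3 derives (1) from it. Section 4 shows that no symmetric prior that shrinks toward zero can do better than polynomial tails. Section 5 establishes the minimax rate, and Section 6 gives a summary. All proofs are in the Appendix.

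## 2 General Priors

Consider the model $Y=X\beta+\varepsilon$ with $\varepsilon\sim N_n(0,\sigma^2I)$ and $p=p_n$ regressors. We write $\|\cdot\|$ for the Euclidean norm and make the following assumptions.

**(A1)** The data are generated with parameters $(\beta_0,\sigma_0)$, where $\sigma_0>0$ is fixed. The errors are independent of $X$, and $\log p=o(n)$.

**(A2)** The design is one of the following, and the eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$ for a constant $\Lambda$.

- **(F)** $X$ is fixed, and $\Sigma=X^TX/n$.
- **(G)** The rows of $X$ are independent $N_p(0,\Sigma)$.
- **(B)** The entries of $X$ are independent with mean zero and variance one, and $|X_{ik}|\le\kappa$ for a constant $\kappa$. Here $\Sigma=I$.

**(A3)** The prior $\Pi=\Pi_n$ is a nonrandom probability measure for $(\beta,\sigma)$. There are constants $\underline\sigma,A_0>0$ such that $\sigma\ge\underline\sigma$ almost surely and $\Pi(\|\beta\|\le A_0,\ \sigma\le A_0)\ge e^{-A_0n}$ for large $n$.

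No independence, symmetry or log-concavity is required of $\Pi$. Under (F) it may depend on $X$. The condition $\log p=o(n)$ loses nothing: Fano's inequality, applied to multiples of the coordinate vectors, shows that no procedure is uniformly consistent without it.

**Definition.** *Posterior consistency* occurs if, for all $B,\epsilon>0$,
$$\sup_{\|\beta_0\|\le B}E\,\Pi\big(\|\beta-\beta_0\|_\infty>\epsilon\mid X,Y\big)\to0.$$

Let $\Omega_j$ be the $j$th column of $\Omega=\Sigma^{-1}$, and put $\omega_j=\Omega_j/\Omega_{jj}$. Let $P_{\beta,\sigma}$ be the law of $(X,Y)$, and define
$$K_n(\beta_0)=\frac1n\,\mathrm{KL}\Big(P_{\beta_0,\sigma_0}\ \Big\|\ \int P_{\beta,\sigma}\,d\Pi\Big).$$
This is the average Kullback–Leibler risk of sequential Bayesian prediction (see Barron, 1998).

After rescaling $Y$, we may take $\underline\sigma=1$. With $h=\beta-\beta_0$, put
$$e=\varepsilon-Xh,\qquad L(h,\sigma)=\sigma^{-n}\exp\{-\|e\|^2/(2\sigma^2)\}\le1,\qquad\Theta_R=\{(v,\sigma):\|v\|\le R,\ 1\le\sigma\le R\}.$$
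For a nonzero finite measure $\mu$ on $\Theta_R$, let
$$Z_\mu=\int L\,d\mu,\qquad f(\mu)=n^{-1}E\log Z_\mu.$$
For a set $A$ of values of $(\beta,\sigma)$, let
$$Z(A)=\int_AL(\beta-\beta_0,\sigma)\,d\Pi,\qquad F(\beta_0;A)=n^{-1}E\log Z(A).$$
We write $Z$ and $F(\beta_0)$ when $A$ is the whole space. Thus
$$F(\beta_0;A)\le F(\beta_0)=-K_n(\beta_0)-\log\sigma_0-\tfrac12.\tag{2}$$

All statements below are for large $n$. The constants $c,C>0$ may depend on the radii $B,R$ and on the constants in the assumptions. They and all $o(1)$ terms are uniform in $j$, $\beta_0$, and the measures and sets involved.

The first three lemmas reduce the study of the posterior to that of the deterministic functional $f$.

**Lemma 1.** *The following hold for measures on $\Theta_R$.*

*(i) $P(|n^{-1}\log Z_\mu-f(\mu)|>\delta)\le Ce^{-c\delta^2n}$ for $0<\delta\le1$.*

*(ii) If $\log N=o(n)$, then $f(\mu_1+\dots+\mu_N)=\max_lf(\mu_l)+o(1)$.*

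*(iii) Let $\mu'$ be the image of $\mu$ under a Markov kernel that fixes $\sigma$ and moves $h$ by at most $\delta\le1$. Then $|f(\mu')-f(\mu)|\le C\delta$.*

**Lemma 2.** *For every $B$ there are $R$ and $C_0$ such that, for $\|\beta_0\|\le B$,*
$$P(Z<e^{-C_0n})+E\,\Pi(\Theta_R^c\mid X,Y)\le Ce^{-cn},\qquad F(\beta_0;\Theta_R)=F(\beta_0)+o(1).$$

**Lemma 3.** *The values of $f(\mu)$ under (B) and under (G) with $\Sigma=I$ differ by $o(1)$.*

The next lemma is the key step. It says that any part of the prior, however badly it fits the other coefficients, fits best when it has the $j$th coefficient right.

**Lemma 4.** *Let $\|\beta_0\|\le B$ and $|s|\le B$, and let $A\subset\Theta_R\cap\{|\beta_j-\beta_{0j}|\le\eta\}$ with $\Pi(A)>0$ and $\eta\le\Lambda^{-2}$. Then*
$$-Cs^2-C\eta-o(1)\le F(\beta_0+s\omega_j;A)-F(\beta_0;A)\le-cs^2+C\eta+o(1).$$

**Theorem 1.** *Under (A1)–(A3), posterior consistency occurs if and only if, for every $B$,*
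$$\sup_{\|\beta_*\|\le B}\ \max_{j\le p}\ \sup_{|t|\le1}\big|K_n(\beta_*+t\Omega_j)-K_n(\beta_*)\big|\to0.\tag{3}$$
*When (3) holds, the convergence in the definition is exponentially fast. Suppose instead that the difference in (3) is bounded away from zero along a subsequence, for some $\beta_*,j,t$ depending on $n$. Then there are $\eta>0$ and points $\beta_0$ on the segments from $\beta_*$ to $\beta_*+t\Omega_j$ such that, along this subsequence,*
$$E\,\Pi(|\beta_j-\beta_{0j}|\le\eta\mid X,Y)\le Ce^{-cn}.$$

### 2.1 Interpretations and Implications

The usual route to consistency begins by showing that $K_n(\beta_0)\to0$. That is impossible over a Euclidean ball once $p$ is proportional to $n$. Theorem 1 shows that the size of the predictive risk is irrelevant here. What matters is that the risk is asymptotically constant along the columns of the precision matrix.

The theorem also gives a dichotomy. Either the posterior is right about all coefficients simultaneously, or there are true values at which it puts almost all its mass away from one of them. Because the convergence is exponential, our definition is equivalent to the almost sure consistency of Sparks, Khare and Ghosh, required along every bounded sequence of true values.

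## 3 Global-Local Hierarchical Model

Now let $\beta_k=\tau\zeta_k$, where the $\zeta_k$ are independent with density $\pi$ and are independent of $(\tau,\sigma)$.

**(A4)** The density $\pi$ is even, positive, and nonincreasing on $(0,\infty)$, and $\int\pi^r<\infty$ for every $r\ge1$. For some $q\in[0,2]$ and $a>0$, it is continuously differentiable on $[a,\infty)$ with
$$1+cx^q\le-x\pi'(x)/\pi(x)\le Cx^q\qquad(x\ge a).$$

**(A5)** The law of $(\tau,\sigma)$ does not depend on $n$. We have $\sigma\ge\underline\sigma$, and $\sigma_0$ lies in the support of $\sigma$. Either $\tau=\tau'$ or $\tau=\sigma\tau'$, where $\tau'$ is independent of $\sigma$ and has a density of exact order $t^{b-1}$ as $t\downarrow0$, for some $b>0$.

Assumption (A4) covers the normal ($q=2$), Laplace ($q=1$) and exponential power densities. It covers the horseshoe, Student and generalized double Pareto densities with $q=0$. Assumption (A5) covers half-Cauchy, uniform and gamma priors on $\tau'$, but not inverse gamma priors.

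Integrating (A4) gives $P(|\zeta_1|>x)\le Ce^{-c\psi_q(x)}$. Fix $\gamma\in(0,2]$ with $E|\zeta_1|^\gamma<\infty$, taking $\gamma=2$ if $q>0$. Since $\|\zeta\|^\gamma\le\sum_k|\zeta_k|^\gamma$, we have $\|\zeta\|\le Cp^{1/\gamma}$ with probability at least $1/2$. Hence
$$\Pi(\|\beta\|\le\delta,\ |\sigma-\sigma_0|\le\delta)\ge e^{-o(n)}\quad\text{for every }\delta>0,\tag{4}$$
and in particular (A3) holds. For $\omega\in\mathbb R^p$ define
$$D_q(\omega)=\sum_k\min\{\omega_k^2,\ n^{-1}\psi_q(\sqrt p\,|\omega_k|)\},$$
so that (1) reads $\max_jD_q(\Omega_j)\to0$.

Sufficiency rests on two ways of moving prior mass cheaply: raising the global scale, and translating a coordinate.

**Lemma 5.** *Let $R\ge1$, $0<\delta\le1/3$ and $m=\min(n,p)$. Put $\tau_1=c_\delta m^{-1/2}(m/p)^{1/\gamma}$, with $c_\delta>0$ sufficiently small. There is a Markov kernel that fixes $\sigma$, moves $\beta$ by at most $3\delta$, and maps $\Pi(\cdot\cap\Theta_R)$ to a measure bounded by $Ce^{2\delta^2n}\,\Pi(\cdot\cap\{\tau\ge\tau_1\})$.*

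**Lemma 6.** *For every $r\ge1$ and $s\in\mathbb R$,*
$$E\{\pi(\zeta_1)/\pi(\zeta_1+s)\}^r\le\exp[C_r\{1+\psi_q(|s|)\}].$$

Necessity rests on the following lower bound. We call a prior *symmetric* if the law of $\beta$ is invariant under permutations and sign changes of its coordinates.

**Lemma 7.** *Suppose that (A4)–(A5) hold, or that $\Pi$ is symmetric and $q=0$. If $\|\omega\|\le\Lambda$ and $D_q(\omega)\ge d>0$, then $K_n(\omega)\ge c_d>0$.*

**Theorem 2.** *Under (A1), (A2), (A4) and (A5), posterior consistency occurs if and only if (1) holds. If (1) fails, consistency fails on every ball $\|\beta_0\|\le B$, however small $B>0$ is.*

### 3.1 Interpretations and Implications

Suppose first that each column of $\Omega$ has a bounded number of nonzero entries, as for independent or autoregressive covariates. Then (1) reduces to $\psi_q(\sqrt p)=o(n)$.

| Local density | Consistency holds if and only if |
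|---|---|
| normal (ridge) | $p=o(n)$ |
| Laplace (Bayesian lasso) | $p=o(n^2)$ |
| exponential power with exponent $q$ | $p=o(n^{2/q})$ |
| horseshoe, Student, generalized double Pareto | $\log p=o(n)$ |

Next consider the setting of Sparks, Khare and Ghosh, which is (F) with $p/n\to\alpha\in(0,1)$. For $q=2$, condition (1) always fails. For $q<2$, note that the numbers $\sqrt p\,|\Omega_{jk}|$, $k\le p$, have bounded mean square, while $\psi_q(x)=o(x^2)$ at infinity. Hence (1) says that their empirical distribution converges to zero, uniformly in $j$. This is equivalent to
$$\max_j\|\Omega_j\|_1=o(\sqrt n).\tag{5}$$

This answers their question about tails. For designs satisfying (5), including orthogonal ones, Gaussian tails are the cause of the inconsistency, and every $q<2$ removes it. The heavier tails must belong to the local density, since mixing over the global scale does not help. For all other designs, no choice of $q$ removes the inconsistency.

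The lower bound on $\sigma$ can be dropped from Theorem 2 when $\limsup p/n<1$. In that case $\min_\beta\|Y-X\beta\|^2\ge cn$ outside an exponentially unlikely event, so $L\le\sigma^{-n}e^{-cn/\sigma^2}$. By Lemma 2, for each $B$ the posterior probability of $\{\sigma<\underline\sigma\}$ is exponentially small once $\underline\sigma$ is small enough. Proper inverse gamma priors on $\sigma^2$ are therefore covered in their setting.

## 4 Symmetric Priors

One might hope to weaken (1) by leaving the global-local family, for instance by learning the distribution of the coefficients nonparametrically. The next result rules this out for priors that put appreciable mass near zero.

**Theorem 3.** *Assume (A1)–(A3), and let $\Pi$ be symmetric and satisfy (4). If posterior consistency occurs, then (1) holds with $q=0$.*

### 4.1 Interpretations and Implications

By Theorems 2 and 3, the horseshoe is consistent for every sequence of designs for which any such prior is consistent.

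Some nearly orthogonal designs defeat all these priors. Let $\Omega$ have unit diagonal, let $\Omega_{1k}=\Omega_{k1}=\rho/\sqrt{p-1}$ for $k>1$, and let all other entries vanish. Its eigenvalues lie in $[1-\rho,1+\rho]$. Yet for any fixed $\rho\in(0,1)$, condition (1) fails unless $p=o(n)$.

## 5 Polynomial-Tailed and Spike-and-Slab Models

We finally turn to rates under (B), which includes random factorial designs and independent standardized genotypes of common variants. Lemma 3 is accurate only to order $o(n)$ on the logarithmic scale, whereas the minimax rate requires order $\log p$. A different argument is therefore needed. It uses the following one-dimensional condition on the prior.

**(A6)** For every $R$ there is $b_R$ such that, for every $j$ and on $\{\sigma\le R\}$, the conditional prior of $\beta_j$ given $(\beta_{-j},\sigma)$ dominates $(np)^{-b_R}$ times Lebesgue measure on $[-R,R]$.

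This holds for spike-and-slab priors whose conditional inclusion probabilities are at least a fixed power of $1/(np)$ and whose slab is a fixed positive continuous density. The next lemma reduces polynomial-tailed priors to this case.

**Lemma 8.** *Assume (A1), (B), (A4) with $q=0$, and (A5). For some $k$, the posterior probability of $\{(np)^{-k}\le\tau\le(np)^k\}$ tends to one in mean, uniformly in $\|\beta_0\|\le B$. The prior conditioned on this event satisfies (A3) and (A6).*

**Theorem 4.** *Assume (A1) and (B). Let the prior satisfy either (A3) and (A6), or (A4) and (A5) with $q=0$. Then for every $B$ there is $M$ such that*
$$\sup_{\|\beta_0\|\le B}E\,\Pi\Big(\|\beta-\beta_0\|_\infty>M\sqrt{\frac{\log(np)}n}\ \Big|\ X,Y\Big)\to0.$$

### 5.1 Interpretations and Implications

When $p$ is at least a positive power of $n$, this rate is minimax by Fano's inequality, even among vectors with a single nonzero entry. Theorem 4 attains it over the whole ball. In particular, a sparse prior locates every coefficient at the optimal rate even when the truth is dense and the prior is grossly misspecified.

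## 6 Summary

Sup-norm posterior consistency is equivalent to asymptotic constancy of the predictive risk along the columns of the precision matrix. For global-local priors this is the explicit condition (1). Polynomial tails give the widest range of consistency available to symmetric priors satisfying (4), and they give the minimax rate for independent bounded covariates.

We have not treated improper priors or true vectors of unbounded norm. Outside the regime $\limsup p/n<1$, we have also required the prior on $\sigma$ to be bounded away from zero. Exact rates for $q>0$ are not determined here.

## Appendix: Proofs

Let $\ell=\log(np)$. Let $\mathcal R$ be the event that $\|\varepsilon\|\le2\sigma_0\sqrt n$ and, under (B), also that
$$\tfrac34\sqrt n\,\|u\|\le\|Xu\|\le\tfrac54\sqrt n\,\|u\|\quad\text{for all $u$ with at most $c_1n/\ell$ nonzero entries.}\tag{6}$$
For a small constant $c_1$, we have $P(\mathcal R^c)\le Ce^{-cn}$ (Foucart and Rauhut, 2013, Theorem 9.2). Sorting the entries of a vector by size and splitting them into blocks shows that (6) implies
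$$\|Xy\|\le C(\sqrt n\,\|y\|+\sqrt\ell\,\|y\|_1)\quad\text{for all }y.\tag{7}$$

**Proof of Lemma 1.** Multiplying a measure by a constant shifts $n^{-1}\log Z_\mu$ and $f(\mu)$ equally. So in (i) and (iii) we may take $\mu$ to be a probability measure. Write $\langle\cdot\rangle$ for averages under $L\,d\mu/Z_\mu$. The Kullback–Leibler divergence of this measure from $\mu$ satisfies
$$0\le\langle\log L\rangle-\log Z_\mu\le-\log Z_\mu.\tag{8}$$
Jensen's inequality also gives $E(\log Z_\mu)^2\le Cn^2$.

(i) By (8),
$$\|\nabla_\varepsilon\log Z_\mu\|^2\le\langle\|e\|^2/\sigma^2\rangle\le-2\log Z_\mu.$$
Hence $(-\log Z_\mu)^{1/2}$ is a 1-Lipschitz function of $\varepsilon$. Its mean is $O(\sqrt n)$, so Gaussian concentration proves (i) under (F).

Under (G) or (B), let $Z_{-i}$ and $\langle\cdot\rangle_{-i}$ be computed without observation $i$. Jensen's inequality gives
$$0\le\log(Z_{-i}/Z_\mu)\le\log R+\tfrac12\langle e_i^2\rangle_{-i}.$$
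Given the other observations, the right side has a bounded exponential moment, since $e_i$ is uniformly sub-Gaussian on $\Theta_R$. The martingale differences of $\log Z_\mu$ over the observations are thus conditionally sub-exponential, and Bernstein's inequality gives (i).

(ii) Each variable $n^{-1}\log Z_{\mu_l}-f(\mu_l)$ is bounded above by $C$. By (i) and a union bound, their maximum has expectation $o(1)$. Now use $\max_lZ_{\mu_l}\le\sum_lZ_{\mu_l}\le N\max_lZ_{\mu_l}$.

(iii) Let $\Gamma$ be the joint law of $(h,\sigma)$ and the displacement $r$, and extend $\langle\cdot\rangle$ accordingly. Put $G=\|e\|^2+\|Xr\|^2/\delta^2$. Jensen's inequality gives
$$\log Z_{\mu'}-\log Z_\mu\ge-\langle\|e\|\|Xr\|+\tfrac12\|Xr\|^2\rangle\ge-\delta\langle G\rangle.$$
By (8) and the variational formula for relative entropy,
$$c\langle G\rangle\le-\log Z_\mu+\log\int e^{cG}d\Gamma.$$
For small $c$, the right side has expectation at most $Cn$. Thus $f(\mu')\ge f(\mu)-C\delta$. Reversing the coupling gives the other inequality. ∎

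**Proof of Lemma 2.** By (A3), Jensen's inequality and Lemma 1(i), there is $C_0$ such that $Z(\Theta_{A_0})\ge e^{-C_0n}$ with probability at least $1-Ce^{-cn}$. We claim that, for large $R$,
$$E[L\,1_{\mathcal R}]\le e^{-(C_0+1)n}\quad\text{whenever }(\beta,\sigma)\notin\Theta_R.\tag{9}$$
Given (9), Markov's inequality yields $Z(\Theta_R^c)\le e^{-n/2}Z(\Theta_{A_0})$ outside an exponentially unlikely event. This proves the first assertion. The second follows because $0\le\log Z-\log Z(\Theta_R)\le-\log Z(\Theta_{A_0})$, and the last variable has second moment $O(n^2)$.

To prove (9), put $R_1=e^{C_0+2}$. If $\sigma>R_1$ or $\|e\|>R_1\sqrt n$, then $L\le R_1^{-n}$. Fix a small $\eta>0$. If $R$ is large, then in the remaining case $\mathcal R$ implies $\|Xh\|\le\eta^2\sqrt n\,\|h\|$. So it suffices to show that, for unit vectors $h$ and small $\eta$,
$$P(\mathcal R,\ \|Xh\|\le\eta^2\sqrt n)\le R_1^{-n}.$$
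Under (F) this probability is zero, and under (G) it is at most $(C\eta^2)^n$.

Under (B) we use the decomposition of Rudelson and Vershynin (2008). Write $h=u+w$, where $u$ contains the entries exceeding $\eta^2$ in absolute value.

- If $\|w\|\le\eta$, then (6) forces $\|Xw\|\ge\sqrt n/4$. This has probability at most $\exp(Cn-cn/\eta^2)$.
- If $\|w\|>\eta$, the Berry–Esseen theorem gives $P(|(Xh)_i|\le2\eta^2)\le C\eta$. At least half of the rows must satisfy this inequality, which has probability at most $2^n(C\eta)^{n/2}$.

Both bounds suffice when $\eta$ is small. ∎

**Proof of Lemma 3.** Fix $\eta\in(0,1)$. Partition $\Theta_R$ according to the set $S=\{k:|h_k|>\eta\}$ and the point $u$ nearest to $h_S$ in an $\eta$-net. Since $|S|\le R^2/\eta^2$, there are $e^{o(n)}$ cells. By Lemma 1(ii) and (iii), at a cost of $C\eta+o(1)$ we may assume that $\mu$ is a probability measure under which $h_S=u$ is constant and $w=h_{S^c}$ satisfies $\|w\|_\infty\le\eta$. Put $r=\varepsilon-X_Su$.

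Replace the rows of $X_{S^c}$ by standard Gaussian rows, one at a time. We use Lindeberg's method with a polynomial approximation, as in Montanari and Saeed (2022). At step $i$, the change in $E\log Z_\mu$ equals the change in $E\log\Xi$, where
$$\Xi=\big\langle\sigma^{-1}\exp\{-(r_i-x^Tw)^2/(2\sigma^2)\}\big\rangle_{-i}\in(0,1]$$
and $x$ is the row being replaced. For either law of $x$, Jensen's inequality gives $E(\log\Xi)^2\le C$. By truncation and the Weierstrass theorem, for each $\delta>0$ there is a polynomial $\mathcal P$, independent of $\eta$ and $n$, with $E|\log\Xi-\mathcal P(\Xi)|\le\delta$.

The power $\Xi^m$ is an average of products of $m$ factors, indexed by points $w^1,\dots,w^m$. The third derivative of such a product in $x_k$ is at most $C_m\sum_l|w^l_k|^3$ in absolute value. Replacing the coordinates of $x$ one at a time therefore changes $E\Xi^m$ by at most $C_m\eta$. The total change in $f(\mu)$ is at most $2\delta+C_\delta\eta$.

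Once $X_{S^c}$ is Gaussian, the conditional law of $Z_\mu$ given $r$ depends only on $\|r\|$. Under either law of $X_S$,
$$E\big\{\|r\|-\sqrt{n(\sigma_0^2+\|u\|^2)}\big\}^2=O(1).$$
Since $(-\log Z_\mu)^{1/2}$ is 1-Lipschitz in $r$, the two values of $E\log Z_\mu$ differ by $O(\sqrt n)$. Let $n\to\infty$, then $\eta\to0$, then $\delta\to0$. ∎

**Proof of Lemma 4.** By Lemma 1(iii), replacing $h$ by $w=h-h_j\omega_j$ costs at most $C\eta$. So let $\mu$ be a measure on $\{w_j=0\}$, and let $\mu^s$ be its translate by $-s\omega_j$. We must bound $f(\mu^s)-f(\mu)$. By Lemma 3 it is enough to treat (F) and (G).

Put $\xi=X\omega_j$, so that $E\|\xi\|^2=n/\Omega_{jj}$. Let $P^\perp$ be the projection orthogonal to $\xi$, and put
$$V=\frac{\xi^T(\varepsilon-Xw)}{\|\xi\|},\qquad L^\perp=\sigma^{-n}\exp\Big\{-\frac{\|P^\perp(\varepsilon-Xw)\|^2}{2\sigma^2}\Big\},\qquad Z^\perp=\int L^\perp d\mu.$$
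Writing $\langle\cdot\rangle_\perp$ for averages under $L^\perp d\mu/Z^\perp$, we have
$$Z_{\mu^s}=Z^\perp\big\langle\exp\{-(V+s\|\xi\|)^2/(2\sigma^2)\}\big\rangle_\perp.$$

The vector $\Sigma\omega_j$ vanishes outside coordinate $j$. Hence $\xi$ is orthogonal to the other columns $X_{-j}$ under (F), and independent of them under (G). Let $\mathcal F$ be generated by $\xi$, $P^\perp X_{-j}$ and $P^\perp\varepsilon$. Then $L^\perp$ is $\mathcal F$-measurable. Given $\mathcal F$, for each $w$ the variable $V$ is centered normal with a variance $v\le C$. Therefore
$$E[(V+s\|\xi\|)^2\mid\mathcal F]\le C+s^2\|\xi\|^2,\qquad E\big[e^{-(V+s\|\xi\|)^2/(2\sigma^2)}\mid\mathcal F\big]\le e^{-s^2\|\xi\|^2/\{2(\sigma^2+v)\}}.$$
Applying Jensen's inequality in each direction gives
$$-C(1+s^2\|\xi\|^2)\le E[\log(Z_{\mu^s}/Z^\perp)\mid\mathcal F]\le-cs^2\|\xi\|^2.$$
Take expectations and compare with the case $s=0$. ∎

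**Proof of Theorem 1.** Suppose (3) holds. By iteration, it holds with $t$ in any bounded interval. Fix $B$ and $\epsilon$, and take $R$ from Lemma 2. For small $\eta$, the set $\Theta_R\cap\{\|\beta-\beta_0\|_\infty>\epsilon\}$ is covered by at most $Cp/\eta$ sets
$$A=\Theta_R\cap\{|\beta_j-\beta_{0j}-t|\le\eta\},\qquad\epsilon\le|t|\le R+B.$$
Sets of prior probability zero may be ignored. Apply Lemma 4 at the point $\beta_0+t\omega_j$ with $s=-t$. Together with (2), (3) and Lemma 2, it gives
$$F(\beta_0;A)\le F(\beta_0+t\omega_j)-c\epsilon^2+C\eta+o(1)=F(\beta_0;\Theta_R)-c\epsilon^2+C\eta+o(1).$$
Choose $\eta$ with $C\eta\le c\epsilon^2/2$. By Lemma 1(i) and $\log p=o(n)$, the sum of the ratios $Z(A)/Z(\Theta_R)$ is exponentially small outside an exponentially unlikely event. This proves consistency at an exponential rate.

Conversely, after exchanging the endpoints if necessary, suppose that $K_n(\beta_*+t\Omega_j)-K_n(\beta_*)\ge d>0$. Take $R$ from Lemma 2 for a ball containing all these segments. Divide the segment into $N$ equal steps. On one step, say from $\beta_0$ to $\beta_0+s\omega_j$ with $|s|\le\Lambda/N$, the function $F$ decreases by at least $d/N$.

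Let $A=\Theta_R\cap\{|\beta_j-\beta_{0j}|\le\eta\}$. If $\Pi(A)=0$, Lemma 2 finishes the proof. Otherwise, the lower bound in Lemma 4 gives
$$F(\beta_0;A)\le F(\beta_0+s\omega_j)+C(s^2+\eta)+o(1)\le F(\beta_0;\Theta_R)-\frac dN+\frac C{N^2}+C\eta+o(1).$$
Choose $N$ large and then $\eta$ small. Lemmas 1(i) and 2 now give the last assertion of the theorem, and hence inconsistency. ∎

**Proof of Lemma 5.** Points with $\tau\ge\tau_1$ are not moved. If $\tau<\tau_1$, draw a new scale $\tau^*$ uniformly from $[\tau_1,2\tau_1]$. Write $\pi_\tau(x)=\tau^{-1}\pi(x/\tau)$. By (A4), $x\pi(x)$ decreases on $[a,\infty)$, so
$$\pi_\tau(x)\le\pi_{\tau^*}(x)\quad\text{whenever }\tau\le\tau^*\text{ and }|x|\ge a\tau^*.\tag{10}$$
Keep each coordinate with $|\beta_k|>a\tau^*$. Replace each of the others by an independent draw from the probability density
$$\frac{\pi_{\tau^*}(x)-\pi_\tau(x)1\{|x|>a\tau^*\}}{P(\tau|\zeta_1|\le a\tau^*)}\le C\pi_{\tau^*}(x).$$
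This operation maps $\pi_\tau^{\otimes p}$ exactly to $\pi_{\tau^*}^{\otimes p}$. Given $\sigma\le R$, (A5) shows that $P(\tau<\tau_1)/\tau_1$ is at most a constant multiple of the density of $\tau$ on $[\tau_1,2\tau_1]$. The image of $\Pi(\cdot\cap\Theta_R)$ is therefore at most $C\,\Pi(\cdot\cap\{\tau\ge\tau_1\})$.

Take $c_\delta$ small. The discarded coordinates have norm at most $2a\tau_1\sqrt p\le2ac_\delta\le\delta$. Each new coordinate $\beta_k'$ satisfies
$$E\min(m\beta_k'^2,1)\le C(\sqrt m\,\tau_1)^\gamma\le\delta^2m/p.$$
So with probability at least $e^{-2\delta^2m}$, all new coordinates are at most $m^{-1/2}$ in absolute value. Given this event, their squared norm has mean at most $2\delta^2$. Thus, from every starting point, the displacement is at most $3\delta$ with probability at least $\frac12e^{-2\delta^2n}$. Condition the kernel on this event. ∎

**Proof of Lemma 6.** Let $\tilde\pi=\min\{\pi,\pi(a)\}$. Since $\pi(x+s)\ge\tilde\pi(|x|+|s|)$, (A4) gives
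$$\log\frac{\pi(x)}{\pi(x+s)}\le\log\frac{\pi(x)}{\tilde\pi(x)}+C\int_{|x|}^{|x|+|s|}(1+y)^{q-1}dy.$$
If $q\le1$, the last term is at most $C\psi_q(|s|)$. If $q>1$, Young's inequality bounds it by $\eta|x|^q+C_\eta(1+|s|^q)$ for any $\eta>0$. Finally, by (A4), $E[\{\pi(\zeta_1)/\tilde\pi(\zeta_1)\}^re^{r\eta|\zeta_1|^q}]$ is finite when $\eta$ is small enough. ∎

**Proof of Lemma 7.** Write $D=D_q(\omega)$ and $\psi=\psi_q$. We use the inequality $\psi(tx)\ge t^2\psi(x)$ for $0\le t\le1$. For the coordinates with $\omega_k\ne0$, put
$$x_k=\sqrt p\,|\omega_k|,\qquad m_k=\min\{n\omega_k^2,\psi(x_k)\},\qquad v_k=m_k/(n\omega_k),$$
and put $v_k=0$ for the others. Then $|v_k|\le|\omega_k|$, $\sum m_k=nD$ and $v^T\omega=D$. We first show that, for every $R$,
$$\Pi(\|\beta\|\le R,\ v^T\beta\ge D/2)\le Ce^{-cn}.\tag{11}$$

Let $\eta=d/(4R^2)$, and let $y_k$ be $\beta_k/\omega_k$ clipped to $[-1/\eta,1/\eta]$. Where clipping occurs, $|v_k\beta_k|\le\eta\beta_k^2$. So the event in (11) implies $\sum m_ky_k\ge nD/4$. We now condition so that each $y_k$ is symmetric and
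$$Ee^{\lambda\sum m_ky_k}\le\prod_kEe^{\lambda m_ky_k}\quad(\lambda>0),\qquad P(\sqrt p\,|\beta_k|>x)\le Ce^{-c\psi(x)}.\tag{12}$$

*Case 1: (A4)–(A5) hold.* Since $nd\le\sum_k(1+x_k^2)\le(1+\Lambda^2)p$, we have $p\ge cn$. If $\tau>C_1/\sqrt p$ and $\|\beta\|\le R$, then $\sum\min(\zeta_k^2,1)\le pR^2/C_1^2$. For large $C_1$, this has probability at most $e^{-cp}$ by Hoeffding's inequality. Given any $\tau\le C_1/\sqrt p$, (12) holds.

*Case 2: $\Pi$ is symmetric and $q=0$.* Condition on the unordered values $|\beta_k|$, with $\|\beta\|\le R$. Markov's inequality gives $P(\sqrt p\,|\beta_k|>x)\le R^2/x^2$, which yields the second part of (12). Averaging over signs turns the left side of the first part into $E\prod_k\cosh(\lambda m_k|y_k|)$. For a uniformly random permutation of fixed numbers, the expected product of nonnegative nondecreasing functions of distinct coordinates is at most the product of their expectations (Joag-Dev and Proschan, 1983). This yields the first part.

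In both cases, (12) gives $P(y_k>1/16)\le Ce^{-c_2m_k}$ for some $c_2>0$. Hence, for $\lambda\le c_2\eta/2$,
$$\log Ee^{\lambda m_ky_k}\le\frac{\lambda m_k}{16}+C(e^{\lambda m_k/\eta}-1)e^{-c_2m_k}\le\lambda m_k\Big(\frac1{16}+\frac C\eta e^{-c_2m_k/2}\Big).$$
This is at most $\lambda m_k/8$ when $m_k$ exceeds a constant $m_0$. When $m_k\le m_0$, Hoeffding's lemma gives the bound $\lambda^2m_k^2/(2\eta^2)$, which is also at most $\lambda m_k/8$ for small $\lambda$. Chernoff's inequality now gives $P(\sum m_ky_k\ge nD/4)\le e^{-\lambda nd/8}$, proving (11).

Now let $T=v^T\Omega X^TY/n$, which has mean $v^T\beta$ under $P_{\beta,\sigma}$. Consider the event
$$\mathcal A=\{\|Y\|^2\le C_2n,\ T\ge3D/4\},$$
with $C_2$ large enough that $P_{\omega,\sigma_0}(\mathcal A)\to1$. We apply Bernstein's inequality, or Gaussian concentration under (F).

- If $R$ is large and $(\beta,\sigma)\notin\Theta_R$, the first inequality in $\mathcal A$ has probability at most $Ce^{-cn}$.
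- If $(\beta,\sigma)\in\Theta_R$ and $v^T\beta<D/2$, the second has probability at most $Ce^{-cn}$.

With (11), this gives $\int P_{\beta,\sigma}(\mathcal A)\,d\Pi\le Ce^{-cn}$. The data processing inequality then gives $nK_n(\omega)\ge P_{\omega,\sigma_0}(\mathcal A)(cn-\log C)-\log2$. ∎

**Proof of Theorem 2.** *Necessity.* By (4) and Jensen's inequality, $K_n(0)\to0$. Suppose that $D_q(\Omega_j)\ge d>0$ along a subsequence, with $j$ depending on $n$. For any fixed $t\in(0,1]$ we have $D_q(t\Omega_j)\ge t^2d$, so $K_n(t\Omega_j)\ge c$ by Lemma 7. Theorem 1 gives inconsistency at points of the segment from $0$ to $t\Omega_j$.

*Sufficiency.* We verify (3). Fix $B$ and a small $\delta$. Let $\|\beta_0\|\le B$ and $u=t\Omega_j$ with $|t|\le1$. Put $x_k=\sqrt p\,|\Omega_{jk}|$ and
$$S=\{k:\ x_k\ge\delta,\ \psi_q(x_k)\le n\Omega_{jk}^2\}.$$
Let $u_S$ agree with $u$ on $S$ and vanish elsewhere. By (1),
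$$\|u-u_S\|^2\le\delta^2+o(1),\qquad\sum_{k\in S}\psi_q(x_k)=o(n).$$

With $\tau_1$ from Lemma 5, we have $|u_k|/\tau_1\le c_\delta^{-1}x_k(p/m)^{1/\gamma-1/2}$. For $k\in S$ we also have $nx_k^2/p\ge\psi_q(\delta)$, and hence $p/m\le C_\delta x_k^2$. Thus $|u_k|/\tau_1\le C_\delta x_k^{2/\gamma}$ on $S$. Since $\gamma=2$ unless $q=0$, it follows that
$$\sum_{k\in S}\{1+\psi_q(|u_k|/\tau_1)\}\le C_\delta\sum_{k\in S}\psi_q(x_k)=o(n).\tag{13}$$

For a measure $\nu$, define $F(\beta_0;\nu)$ like $F(\beta_0)$ with $\nu$ in place of $\Pi$. Take $R$ from Lemma 2, and let $\nu_1$ be the image measure in Lemma 5. Lemmas 1(iii) and 2 give
$$F(\beta_0;\nu_1)\ge F(\beta_0)-C\delta-o(1),$$
and the right side is bounded below. Let $\nu_2$ be the restriction of $\nu_1$ to the set where
$$\prod_{k\in S}\frac{\pi_\tau(\beta_k)}{\pi_\tau(\beta_k+u_k)}\le e^{\delta n}.$$
By Lemma 6, (13) and Markov's inequality, $\nu_1-\nu_2$ has mass at most $\exp\{2\delta^2n-r\delta n+o(n)\}$ for every fixed $r$. Take $r$ large. Since $L\le1$, Lemma 1(ii) gives $F(\beta_0;\nu_2)=F(\beta_0;\nu_1)+o(1)$.

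The translate $\nu_3$ of $\nu_2$ by $u_S$ satisfies $\nu_3\le Ce^{(2\delta^2+\delta)n}\Pi$. Using Lemma 1(iii) once more,
$$F(\beta_0;\nu_2)=F(\beta_0+u_S;\nu_3)\le F(\beta_0+u;\nu_3)+C\delta\le F(\beta_0+u)+C\delta+o(1).$$
Hence $K_n(\beta_0+u)\le K_n(\beta_0)+C\delta+o(1)$, where $C$ does not depend on $\delta$. Exchanging the two endpoints and letting $\delta\to0$ proves (3). ∎

**Proof of Theorem 3.** Repeat the necessity part of the preceding proof, using the symmetric case of Lemma 7. ∎

**Proof of Lemma 8.** Partition $\mathbb R^p$ into cubes of side $d_n=(np)^{-3}$, centered at the points of $d_n\mathbb Z^p$. On $\mathcal R$, the gradient of $\log L$ in $\beta$ is $O(np)$ on bounded sets. So for fixed $\sigma$, $L$ varies by a bounded factor on each cube that meets $\{\|\beta\|\le R\}$. By Lemma 2, it suffices to compare the prior probabilities of these cubes at different values of $\tau$, given $\sigma\le R$.

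Let $t_n=d_n(np)^{-1/\gamma}$ and $\tau^*\in[t_n,2t_n]$. The central interval has probability at least $1-C/(np)$ under $\pi_{\tau^*}$, and (10) applies to all the other intervals. So the probability of any cube given $\tau<t_n/n$ is at most twice its probability given $\tau^*$. By (A5), on $\mathcal R$ the posterior probability of $\Theta_R\cap\{\tau<t_n/n\}$ is $O(n^{-b})$.

If $\tau>d_n^{-3}$, each interval has probability at most $\|\pi\|_{L^2}(d_n/\tau)^{1/2}\le Cd_n^2$. If $\tau$ lies in a fixed compact subinterval of $(0,\infty)$, each relevant interval has probability at least $cd_n$. By (A5), such a subinterval can be chosen with conditional prior probability bounded below. Hence the posterior probability of $\Theta_R\cap\{\tau>d_n^{-3}\}$ also tends to zero.

The conditioned prior satisfies (A3), as is seen by taking $\tau\in[t_n,2t_n]$. It satisfies (A6) because (A4) with $q=0$ gives $\pi(x)\ge c(1+|x|)^{-C}$. ∎

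**Proof of Theorem 4.** By Lemma 8 we may assume (A3) and (A6). Regard $\Pi$ as a prior for $(h,\sigma)$. By Lemma 2, we need only consider $(h,\sigma)\in\Theta_R$ for some $R\ge1$. Let $\delta>0$ be a small constant, to be chosen last. No constant $C$ below depends on $\delta$.

*Step 1: separating large and small coordinates.* Put $N=\lceil R^2/\delta\rceil$ and $\epsilon_l=\delta^{-l}\sqrt{\ell/n}$ for $1\le l\le N$. We prove the theorem with $M=\delta^{-N}$.

The intervals $(\delta\epsilon_l,\epsilon_l]$ are disjoint. So for each $h$ there is a level $\epsilon=\epsilon_l$ at which the coordinates with $\delta\epsilon<|h_k|\le\epsilon$ have squared norm at most $\delta$. If $\|h\|_\infty>\epsilon_N$, the set $S=\{k:|h_k|>\epsilon\}$ has size $s\ge1$. The vectors $u=h_S$ and $w=h_{S^c}$ then satisfy
$$\epsilon\sqrt s\le\|u\|\le R,\qquad w\in\mathcal W=\{w:\|w\|\le R,\ \|w\|_\infty\le\epsilon,\ \|w\|_3^3\le(R^2+1)\delta\epsilon\}.$$
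Let $A_S$ be the subset of $\Theta_R$ defined by these conditions, and put $Q=n\epsilon^2s$. Then
$$s\ell\le\delta^2Q,\qquad Q\le R^2n.$$
In particular, (6) applies to vectors supported on $S$ when $\delta$ is small.

Fix one of the $N$ levels. We will find an event $\mathcal E$, not depending on $S$, with $P(\mathcal E)\to1$ and
$$E[1_{\mathcal E}\,\Pi(A_S\mid X,Y)]\le e^{-2s\ell}.\tag{14}$$
Summing (14) over nonempty $S$ then completes the proof.

*Step 2: bounding the slope of the loss.* Let $\rho$ be Huber's function, equal to $x^2/2$ for $|x|\le1/\epsilon$ and to $|x|/\epsilon-1/(2\epsilon^2)$ otherwise. Put
$$H=n\log\sigma+\sum_i\rho(e_i/\sigma),\qquad\tilde Z=\int_{\Theta_{4R}}e^{-H}d\Pi.$$
Then $L\le e^{-H}$. As a function of $e$, $H$ is convex. Its gradient $z$ is 1-Lipschitz and satisfies
$$\|z\|_\infty\le1/\epsilon,\qquad\|z\|^2\le2H.\tag{15}$$

Let $\chi(x)=x^2/2-\rho(x)$, and let $\langle\cdot\rangle$ now refer to $e^{-H}d\Pi/\tilde Z$ on $\Theta_{4R}$. Jensen's inequality gives $\log(\tilde Z/Z)\le\sum_i\langle\chi(e_i/\sigma)\rangle$.

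The function $\chi$ increases with $|x|$, while $e^{-\rho}$ decreases. So deleting the factor $e^{-\rho(e_i/\sigma)}$ from the weight can only increase the $i$th term. After this deletion, the weight is independent of observation $i$. The expectation of the term is therefore at most
$$\sup_{\|h\|\le4R}E[e_i^21\{|e_i|>1/\epsilon\}]\le C\epsilon^4.$$
Since $n\epsilon^4=o(\ell)$, we have $\tilde Z\le npZ$ with probability tending to one. We may thus take
$$\mathcal E=\mathcal R\cap\{Z\ge e^{-C_0n},\ \tilde Z\le npZ,\ \|X^T\varepsilon\|_\infty\le C\sqrt{n\ell}\}.$$

*Step 3: minimizing over the large coordinates.* Write $W=X_{S^c}$ and
$$H_r(w,\sigma;W)=\min_{\|u\|\le r}H.$$
Let $\mu$ be the marginal prior of $(w,\sigma)$, restricted to $\mathcal W\times[1,R]$.

Apply (A6) to one coordinate of $S$ at a time, integrating out the coordinates already treated. This shows that the conditional prior of $u$ given $(w,\sigma)$ dominates $e^{-Cs\ell}$ times Lebesgue measure on $[-3R,3R]^s$. On $\mathcal R$, the function $H$ changes by $O(1)$ when $u$ moves within a cube of side $(np)^{-3}$ around its minimizer. Hence, on $\mathcal E$,
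$$\int e^{-H_{2R}(w,\sigma;W)}d\mu\le e^{Cs\ell}Z.\tag{16}$$

Consider first the part of $A_S$ on which $\|X_S^TWw\|\le n\epsilon\sqrt s/16$. On $\mathcal E$, and for small $\delta$, we also have $\|X_S^T\varepsilon\|\le n\epsilon\sqrt s/16$. By (6),
$$\|\varepsilon-Ww-X_Su\|^2-\|\varepsilon-Ww\|^2\ge\tfrac9{16}n\|u\|^2-\tfrac14n\epsilon\sqrt s\,\|u\|\ge Q/4.$$
Comparing $u$ with $0$ and using (16), we see that this part has posterior probability at most
$$\exp\{Cs\ell-Q/(8R^2)\}.\tag{17}$$

Take a $1/2$-net of the unit sphere in $\mathbb R^s$ with at most $5^s$ points. On the rest of $A_S$, there is a point $a$ of the net for which $x=X_Sa$ satisfies $x^TWw\ge n\epsilon\sqrt s/32$. It remains to bound, for fixed $a$,
$$I=E\Big[\frac{1_{\mathcal E}}Z\int1\{x^TWw\ge n\epsilon\sqrt s/32\}\,e^{-H_R(w,\sigma;W)}d\mu\Big].$$
From now on we condition on $X_S$ and $\varepsilon$. We have $\|x\|_\infty\le\kappa\sqrt s$, and we may assume $\|x\|\le\frac54\sqrt n$, since otherwise $\mathcal E$ fails.

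*Step 4: tilting the design and undoing the tilt.* Let $\lambda=\theta\epsilon\sqrt s$, where $\theta>0$ is a small constant independent of $\delta$. For $w\in\mathcal W$, put $t_{ik}=\lambda x_iw_k$. Since $|t_{ik}|\le\theta\kappa R^2$ and $\lambda\le\theta R$, we can ensure that $\kappa|t_{ik}|\le1/4$ and $\lambda R^2\le R/2$.

Let $P_w$ have density
$$\prod_{i,k}\Big(1+\frac{t_{ik}W_{ik}}{1-\kappa|t_{ik}|}\Big)\ge\exp(\lambda x^TWw-C\lambda^2n)$$
with respect to the law of $W$. For small $\theta$, this is at least $e^{\theta Q/64}$ when $x^TWw\ge n\epsilon\sqrt s/32$. Thus
$$I\le e^{-\theta Q/64}\int E_w\big[1_{\mathcal E}\,e^{-H_R(w,\sigma;W)}/Z\big]d\mu.\tag{18}$$

Given $W\sim P_w$, construct $W'$ as follows. Independently for each entry, with probability $\kappa|t_{ik}|$, replace $W_{ik}$ by a draw having density $1-\operatorname{sgn}(t_{ik})y/\kappa$ with respect to its original law. The identity
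$$(1-\kappa|t|)\Big(1+\frac{ty}{1-\kappa|t|}\Big)+\kappa|t|\Big(1-\frac{\operatorname{sgn}(t)y}\kappa\Big)=1$$
shows that *$W'$ has the original law of $W$, whatever $w$ is*.

Write $W'=W-\lambda xw^T+\Delta$, and let $E'$ denote expectation given $W$. The entries of $\Delta$ are conditionally independent and bounded, with
$$E'\Delta_{ik}=-\kappa|t_{ik}|W_{ik},\qquad\operatorname{Var}'\Delta_{ik}\le C|t_{ik}|.$$
Let $v\in\mathcal W$ and $y_k=|w_k|v_k$. Hölder's inequality gives
$$\|y\|\le C\sqrt\delta\,\epsilon,\qquad\|y\|_1\le R^2,\qquad\sum_k|w_k|v_k^2\le C\delta\epsilon.$$
Also $(E'\Delta v)_i=-\kappa\lambda|x_i|(Wy)_i$ and $\lambda\epsilon\sqrt s=\theta Q/n$. So on $\mathcal E$, by (7),
$$\|E'\Delta v\|\le C\sqrt\delta\,\frac Q{\sqrt n},\qquad\max_i\operatorname{Var}'(\Delta v)_i\le C\delta\,\frac Qn.\tag{19}$$
Put $\vartheta=C_3\sqrt\delta\,Q/n$, with $C_3$ a sufficiently large constant. For small $\delta$ we have $\vartheta\le1/2$.

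*Step 5: comparing the two designs.* The term $\lambda xw^T$ can be absorbed by changing $u$, because $x=X_Sa$. We use this twice, working on $\mathcal E$.

First, let $u$ attain $H_R(w,\sigma;W)$, with residual $e$ and gradient $z$. The point $u+\lambda\|w\|^2a$ has norm at most $3R/2$, and its residual under $W'$ is $e-\Delta w$. Hence
$$H_{3R/2}(w,\sigma;W')\le H_R(w,\sigma;W)-z^T\Delta w+\tfrac12\|\Delta w\|^2.$$
By (15) and (19),
$$E'H_{3R/2}(w,\sigma;W')\le(1+\vartheta)H_R(w,\sigma;W)+\vartheta n.\tag{20}$$

Second, take any $v\in\mathcal W$ and $\sigma'\in[1,R]$, and let $z$ be the gradient at a minimizer defining $H_{2R}(v,\sigma';W)$. If $\|u\|\le3R/2$, then
$$\varepsilon-X_Su-W'v=\varepsilon-X_S\{u-\lambda(w^Tv)a\}-Wv-\Delta v,$$
and the vector in braces has norm at most $2R$. Convexity and the first-order condition at the minimizer give
$$H_{3R/2}(v,\sigma';W')\ge H_{2R}(v,\sigma';W)-z^T\Delta v.$$
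Since $|z_iv_k|\le1$, the bounds (15) and (19) yield
$$\log E'e^{z^T\Delta v}\le z^TE'\Delta v+C\sum_iz_i^2\operatorname{Var}'(\Delta v)_i\le\vartheta\{H_{2R}(v,\sigma';W)+n\}.$$
Define $Z'(W')=\int e^{-H_{3R/2}(v,\sigma';W')}d\mu$. Since $\mu$ has mass at most one, Hölder's inequality, (16) and $Z\ge e^{-C_0n}$ give
$$E'Z'(W')\le e^{\vartheta n}\int e^{-(1-\vartheta)H_{2R}}d\mu\le e^{\vartheta n}(e^{Cs\ell}Z)^{1-\vartheta}\le e^{C\sqrt\delta Q}Z.\tag{21}$$

*Step 6: conclusion.* For every $W'$, the function
$$\phi(w,\sigma;W')=e^{-H_{3R/2}(w,\sigma;W')}/Z'(W')$$
integrates to one with respect to $\mu$. We work on $\mathcal E$. If $H_R(w,\sigma;W)>(C_0+1)n$, then $e^{-H_R}/Z\le1$. Otherwise, Jensen's inequality with (20) and (21) gives
$$E'\phi(w,\sigma;W')\ge\exp\{-E'H_{3R/2}(w,\sigma;W')-\log E'Z'(W')\}\ge e^{-C\sqrt\delta Q}\,e^{-H_R(w,\sigma;W)}/Z.$$
Because the law of $W'$ does not depend on $w$, the integral in (18) is at most
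$$1+e^{C\sqrt\delta Q}\,E\int\phi\,d\mu=1+e^{C\sqrt\delta Q}.$$
Combining this with (17), we obtain
$$E[1_{\mathcal E}\,\Pi(A_S\mid X,Y)]\le e^{Cs\ell-Q/(8R^2)}+2\cdot5^se^{(C\sqrt\delta-\theta/64)Q}.$$
Since $Q\ge s\ell/\delta^2$, a sufficiently small $\delta$ gives (14). ∎
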